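# Sharp limits on the norm convergence rates of value function rules for strongly convex nonsmooth Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many rules for choosing a regularization parameter use the data only through the value function of the Tikhonov functional. We determine which Hölder rates in norm such a rule can attain simultaneously, in the worst case over operators, when it is also given the noise level. The setting is quadratic data fitting in Hilbert spaces, with a strongly convex penalty and deterministic noise. Smoothness is measured by the norm convergence rate for exact data.

The answer is an explicit inequality, in one version for convex constraints and in another for general strongly convex penalties. Its necessity follows from pairs of problems with identical value functions and different convergence rates. In particular, we construct a compact injective operator for which, under a nonnegativity constraint, no such rule both keeps the rate $\delta^{1/2}$ under the source condition and improves this exponent on the solutions that admit the rate $\delta^{2/3}$. For the elastic net and a suitable compact operator, no such rule improves on the Hölder rates of a priori rules for smoothness indices up to $1/2$.

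**keywords:** regularization parameter, value function, nonnegativity constraint, elastic net, lower bound

## 1 Introduction

Let $K:X\to Y$ be a bounded linear operator between real Hilbert spaces. We wish to recover $x^\dagger$ from data $y^\delta$ with $\|y^\delta-Kx^\dagger\|\le\delta$ by minimizing

$$\mathcal J_\eta(x)=\tfrac12\|Kx-y^\delta\|^2+\eta\psi(x),\qquad \psi(x)=\tfrac12\|x\|^2+g(x),$$

where $g:X\to[0,\infty]$ is proper, convex and lower semicontinuous. The main examples are constrained Tikhonov regularization, where $g$ is the indicator function of a closed convex set, and the elastic net, where $g$ is an $\ell^1$ norm. The minimizer $x_\eta^\delta$ is unique. By [8, Theorem 2.2], the value function $F(\eta)=\min_x\mathcal J_\eta(x)$ is differentiable, and

$$\psi(x_\eta^\delta)=F'(\eta),\qquad \tfrac12\|Kx_\eta^\delta-y^\delta\|^2=F(\eta)-\eta F'(\eta).\tag{1}$$

Ito, Jin and Takeuchi [8] choose $\eta$ by minimizing $F(\eta)^{1+\gamma}/\eta$. Their criterion applies to many nonsmooth functionals because it needs nothing but $F$. By (1), several other rules also see the data only through $F$. These include the discrepancy principle, the L-curve criterion, Regińska's rule [14] and the Hanke–Raus rule in the form of [9]. We ask how far the criterion of [8] can be improved while keeping this feature.

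For $g=0$ the feature costs nothing in terms of rates. The discrepancy principle saturates at $\delta^{1/2}$, but the Raus–Gfrerer rule reaches $\delta^{2/3}$ [4, 5], and its functional is $\eta^3(F/\eta)''$.

The negative results known to us are of two kinds. Bakushinskiĭ's veto [1] concerns rules that do not know $\delta$. The others concern particular rules, such as the L-curve criterion [6, 15] and the discrepancy principle [4, 10]. On the positive side, Miller [13] proved for convex penalties that the discrepancy principle is nearly minimax on classes defined by convergence rates in $Y$. For the elastic net, Chen, Hofmann and Zou [3] obtained the same rates for the discrepancy and Lepskiĭ principles under variational source conditions.

We show that nonsmoothness creates an obstruction for all rules based on $F$, even if they know $K$, $\psi$ and $\delta$. Suppose that a rule is to have error $O(\delta^{\kappa(\nu)})$ whenever the minimizers for exact data converge in $X$ like $O(\eta^\nu)$. The decisive condition is

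$$\kappa(\nu)\le(1-\kappa(\mu))\max\{2\nu,\beta(\mu)\}\quad\text{for all indices }\nu\le\mu.\tag{2}$$

Such a rule exists for every operator and every convex constraint if and only if (2) holds with $\beta(\mu)=\mu$. It exists for every operator and every $g$ if and only if (2) holds with $\beta(\mu)=2\mu-1$. The nonnegativity constraint and a weighted elastic net are extremal for these two statements. The Lepskiĭ principle, which compares the minimizers themselves, attains $\kappa(\nu)=2\nu/(2\nu+1)$ on all of $(0,1]$, and this violates both conditions.

Section 2 constructs a rule under condition (2). Section 3 contains the main construction, a pair of finite-dimensional problems with the same value function. Section 4 deduces the lower bounds and their consequences.

**Notation** The minimizer for exact data $Kx^\dagger$ is denoted by $x_\eta$. We write $t_\pm=\max\{\pm t,0\}$, componentwise for vectors, and $\mathbf 1$ for a vector of ones. The constant $C$ may change from line to line.

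## 2 Rates attainable from the value function

For $0<\nu\le1$ let

$$\mathcal S_\nu=\Big\{x^\dagger\in\operatorname{dom}\psi:\ \sup_{\eta>0}\eta^{-\nu}\|x_\eta-x^\dagger\|<\infty\Big\}.$$

For $g=0$ this class contains the range of $(K^*K)^\nu$ [4]. For every $g$, the class $\mathcal S_{1/2}$ contains all $x^\dagger$ satisfying the source condition of [2],

$$K^*w\in\partial\psi(x^\dagger)\quad\text{for some }w\in Y.\tag{3}$$

**Definition 2.1.** A *value function rule* is any map $(\delta,F)\mapsto\eta^*\in(0,\infty)$, where $F$ is the whole value function on $(0,\infty)$. The map may depend on $K$ and $\psi$. Let $I\subset(0,1]$ and $\kappa:I\to(0,1)$. A rule *attains* $\kappa$ if, for every $\nu\in I$ and $x^\dagger\in\mathcal S_\nu$,

$$\sup_{\|y^\delta-Kx^\dagger\|\le\delta}\|x^\delta_{\eta^*}-x^\dagger\|=O(\delta^{\kappa(\nu)})\quad\text{as }\delta\to0.$$

The implied constant may depend on $\nu$ and $x^\dagger$.

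We need three estimates. The last involves the defect $d(\eta)=\psi(x^\dagger)-\psi(x_\eta)$, whose use as a measure of smoothness comes from [7].

**Lemma 2.1.** *For $x^\dagger\in\operatorname{dom}\psi$ and $0<s\le\eta$,*

$$\|x_\eta^\delta-x_\eta\|\le\frac{\delta}{2\sqrt\eta},\qquad \tfrac12\|x_s^\delta-x_\eta^\delta\|^2\le F'(s)-F'(\eta)\le2d(4\eta)+\frac{2\delta^2}{s}.$$

*Proof.* Put $e=x_\eta^\delta-x_\eta$. Strong monotonicity of $\partial\psi$ gives $\eta\|e\|^2\le\delta\|Ke\|-\|Ke\|^2\le\delta^2/4$.

Next, add the inequalities

$$\mathcal J_\eta(x_s^\delta)\ge\mathcal J_\eta(x_\eta^\delta)+\tfrac\eta2\|x_s^\delta-x_\eta^\delta\|^2,\qquad \mathcal J_s(x_\eta^\delta)\ge\mathcal J_s(x_s^\delta).$$

This gives $(\eta-s)(F'(s)-F'(\eta))\ge\frac\eta2\|x_s^\delta-x_\eta^\delta\|^2$, and the second estimate follows.

Finally, put $D=\psi(x^\dagger)-\psi(x_\eta^\delta)$. Comparison with $x^\dagger$ gives $\|Kx_\eta^\delta-y^\delta\|^2\le\delta^2+2\eta D$. By the minimality of $x_{4\eta}$,

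$$4\eta(D-d(4\eta))\le\tfrac12\|K(x_\eta^\delta-x^\dagger)\|^2\le2\delta^2+2\eta D.$$

Thus $D\le2d(4\eta)+\delta^2/\eta$. It remains to add $\psi(x_s^\delta)-\psi(x^\dagger)\le\delta^2/(2s)$. □

The a priori choice $\eta=\delta^{2/(2\nu+1)}$ therefore gives the exponent

$$\kappa^*(\nu)=\frac{2\nu}{2\nu+1}$$

on $\mathcal S_\nu$. We call a rule *order optimal at $\nu$* if it attains this exponent.

**Remark 2.1.** The Lepskiĭ principle [11, 12] is order optimal at every $\nu$. Among the $\eta\le1$ satisfying $\|x_s^\delta-x_\eta^\delta\|\le2\delta/\sqrt s$ for all $s\le\eta$, it selects an $\eta^*$ that is at least half their supremum. For $x^\dagger\in\mathcal S_\nu$, Lemma 2.1 shows that $\eta^*\ge s:=c\delta^{2/(2\nu+1)}$ for a small $c>0$. Comparison with $x_s^\delta$ then gives the rate.

If $g=0$, the resolvent identity yields $F(\eta)-F(s)=\frac12(\eta-s)\langle x_s^\delta,x_\eta^\delta\rangle$, and so

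$$\|x_s^\delta-x_\eta^\delta\|^2=2F'(s)+2F'(\eta)-4\,\frac{F(\eta)-F(s)}{\eta-s}.$$

In the quadratic case the Lepskiĭ principle is thus a value function rule.

For general $g$ we use a Lepskiĭ-type test on $F'$ with an additional tolerance.

**Theorem 2.1.** *Let $\beta(\mu)=2\mu-1$, or let $g$ be an indicator function and $\beta(\mu)=\mu$. If $\kappa:I\to(0,1)$ satisfies (2), then some value function rule attains $\kappa$.*

*Proof.* Let $x^\dagger\in\mathcal S_\nu$ with $\nu\in I$. We first show that

$$d(\eta)\le C\eta^{\beta(\nu)}\quad\text{if }\beta(\nu)>0.\tag{4}$$

If $g$ is an indicator function, then $d(\eta)\le\|x^\dagger\|\|x^\dagger-x_\eta\|\le C\eta^\nu$. In general, the minimality of $x_{\eta/2}$ gives

$$\psi(x_{\eta/2})-\psi(x_\eta)\le\eta^{-1}\|K(x_\eta-x^\dagger)\|^2\le C\eta^{2\nu-1}.$$

For $\nu>1/2$ we sum over $\eta,\eta/2,\dots$ and use lower semicontinuity to obtain (4); compare [13, Theorem 3].

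We now define the rule for $\delta<1$. For $\mu\in I$ put $\eta_\mu=\delta^{2(1-\kappa(\mu))}$. Let $T_\mu=\eta_\mu^{\beta(\mu)}$ if $\beta(\mu)>0$, and $T_\mu=\infty$ otherwise. Call $\eta$ *$\mu$-admissible* if $0<\eta\le\eta_\mu$ and

$$F'(s)-F'(\eta)\le2\delta^2/s+T_\mu\quad\text{for all }0<s\le\eta.$$

Among the parameters admissible for some $\mu\in I$, choose an $\eta^*$ that is at least half their supremum. If there are none, put $\eta^*=1$.

By Lemma 2.1 and (4), $c\eta_\nu$ is $\nu$-admissible for some $c>0$ independent of $\delta$. Hence $\eta^*\ge c\eta_\nu/2$, and $\|x_{\eta^*}^\delta-x_{\eta^*}\|\le C\delta^{\kappa(\nu)}$. Since $\beta(\nu)\le2\nu$, condition (2) with $\mu=\nu$ gives $\eta_\nu^\nu\le\delta^{\kappa(\nu)}$. This settles the case $\eta^*\le\eta_\nu$.

Otherwise $\eta_\nu<\eta^*\le\eta_\mu$, where $\eta^*$ is $\mu$-admissible. In particular $\kappa(\mu)>\kappa(\nu)$. Comparing $x_{\eta^*}^\delta$ either with $x_{\eta^*}$ or with $x_{\eta_\nu}^\delta$, we obtain from Lemma 2.1

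$$\|x_{\eta^*}^\delta-x^\dagger\|\le C\big(\delta^{\kappa(\nu)}+\min\{\eta_\mu^\nu,T_\mu^{1/2}\}\big).$$

If $\mu\ge\nu$, the minimum is at most $\delta^{\kappa(\nu)}$ by (2). If $\mu<\nu$, it is at most $\eta_\mu^\mu\le\delta^{\kappa(\mu)}\le\delta^{\kappa(\nu)}$. □

## 3 Two problems with the same value function

All constants in this section are absolute. On Euclidean spaces we use the penalties

$$\psi_0(x)=\tfrac12\|x\|^2+\iota_{\{x\ge0\}}(x),\qquad \psi_\lambda(x)=\tfrac12\|x\|^2+\lambda\|x\|_{\ell^1}\quad(\lambda>0),$$

where $\iota$ denotes the indicator function. Fix $U>0$ and $\lambda\in\{0\}\cup[100U,\infty)$, and put $W=\lambda+U$.

We build a cell whose minimizer moves along a segment while a multiplier $q$ crosses a window $[a,b]$. When many cells share one multiplier, their total response depends on the left and right endpoints of the windows, but not on how these are paired. One pairing spreads the motion over many orthogonal directions. Another concentrates much of it in a single direction.

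### 3.1 A four-dimensional cell

Let $U\le a<b\le3U$ and $\ell=b-a$. We define vectors $n,z\in\mathbb R^4$ and a number $\omega$.

If $\lambda=0$, put

$$n=(1,-1,1,0),\qquad z=(-a,b,a+b,0),\qquad\omega=1.$$

If $\lambda>0$, the intermediate value theorem gives $\omega\in(0,3b/\lambda)$ with $(b-\lambda\omega/3)(2-\omega)=\ell$. Put $\rho=\ell/(2-\omega)$ and

$$n=\Big(1,-1,\frac{\omega+\sqrt{2-\omega^2}}2,\frac{\omega-\sqrt{2-\omega^2}}2\Big),\qquad z=\rho\,(1-\omega,1,1,1).$$

Here $\omega\le0.09$, so $\ell/2\le\rho\le\ell$ and $|n_3|,|n_4|\le4/5$.

In both cases $\|z\|\le CU$ and

$$\|n\|^2=3,\quad\langle n,z\rangle=0,\quad\langle n,\mathbf 1\rangle=\omega,\quad z_1=\frac{\lambda\omega}3-a,\quad z_2=b-\frac{\lambda\omega}3.\tag{5}$$

Let $P=\mathrm{Id}-nn^T/3$ and

$$\xi^-=z-z_1n,\qquad\xi^+=z+z_2n=\xi^-+\ell n.$$

Then $P\xi^\pm=z$, $\xi_1^-=0$ and $\xi_1^+=\ell$. The segment $[\xi^-,\xi^+]$ is nonnegative, and its third coordinate is at least $\ell/10$. If $\lambda>0$, the same bound holds for its fourth coordinate.

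Denote by $\xi(\eta,q)$ the minimizer of

$$\tfrac12\|P\xi-z\|^2+\eta\psi_\lambda(\xi)-3\eta q\,\xi_1.\tag{6}$$

With $\pi=(z-P\xi)/\eta$ and $e_1=(1,0,0,0)$, the optimality condition is $\pi+3qe_1\in\partial\psi_\lambda(\xi)$. For every $\xi$ we have $\pi\perp n$ and $\xi-\xi^-+\eta\pi\in\mathbb Rn$. Comparing first coordinates gives

$$\xi-\xi^-=\xi_1n+\eta(\pi_1n-\pi).\tag{7}$$

The first lemma treats multipliers below the window.

**Lemma 3.1.** *For every $\eta>0$ and $0\le q\le a/(1+3\eta)$, we have $\xi(\eta,q)=\xi(\eta,0)$. Moreover,*

$$\xi_1(\eta,0)=0,\qquad\|\xi(\eta,0)-\xi^-\|\le C\min\{\eta W,\|z\|\}.$$

*Proof.* Let a bar denote the last three coordinates, and let $\bar P$ be the corresponding submatrix of $P$. Since $\|\bar n\|^2=2$,

$$(\bar P+\eta)^{-1}=\frac1{1+\eta}\Big(\mathrm{Id}+\frac{\bar n\bar n^T}{1+3\eta}\Big).$$

We verify optimality of the vector given by $\xi_1=0$ and $\bar\xi=(\bar P+\eta)^{-1}(\bar z-\lambda\eta\mathbf 1)_+$. For $\lambda=0$, $\bar\xi$ is a positive multiple of $\bar z+a\bar n/(1+3\eta)$. For $\lambda>0$, it is a nonnegative multiple of $\mathbf 1-(1-\omega)\bar n/(1+3\eta)$. Hence $\bar\xi\ge0$.

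Suppose that $\lambda=0$ or $\lambda\eta\le\rho$. Then $\bar\pi=\bar\xi+\lambda\mathbf 1$. From $\pi\perp n$ and (5),

$$\pi_1=\lambda(1-\omega)-\frac{3(\lambda\eta(1-\omega)-z_1)}{1+3\eta}=\frac{\lambda-3a}{1+3\eta}.$$

Thus $\pi_1+3q\le\lambda$, and also $\pi_1+3q\ge0$ if $\lambda>0$. The optimality condition holds.

Suppose instead that $\lambda>0$ and $\lambda\eta>\rho$. Then $\xi=0$, and the entries of $\pi=z/\eta$ lie in $[0,\lambda]$. Also $\pi_1+3q\le\lambda(1-\omega)+3a=\lambda-3z_1\le\lambda$. The condition holds again.

In both cases $\|\pi\|\le CW$ and $\|\xi\|+\|\xi^-\|\le C\|z\|$. The estimate follows from these bounds and (7). □

For small $\eta$ we can compute the response across the whole window. The essential point is that $a$ and $b$ occur in separate terms.

**Lemma 3.2.** *There is $c_0>0$ such that, if $\eta W\le c_0\ell$ and $0\le q\le4U$, then*

$$(1+\eta)\,\xi_1(\eta,q)=\big((1+3\eta)q-a-\lambda\eta\big)_+-\frac{(q+\lambda\eta-b)_+}{1+3\eta}.\tag{8}$$

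*Moreover, with $\Delta(q)=\min\{\ell,(b-q)_+\}$,*

$$\|\xi(\eta,q)-\xi^++\Delta(q)n\|\le C\eta W.\tag{9}$$

*Proof.* Take $c_0\le1/4$, so that $\eta\le1/2$. Put

$$f_1=(1+3\eta)q-a-\lambda\eta,\qquad f_2=b-q-\lambda\eta,\qquad m=\frac3{1+3\eta}\big((f_1)_-,(f_2)_-,0,0\big).$$

Define $\xi$ by the linear equation $\pi+3qe_1=\xi+\lambda\mathbf 1-m$. Its solution is

$$(1+\eta)\xi=z+\big(\eta\,\mathrm{Id}+nn^T/3\big)(3qe_1+m-\lambda\mathbf 1).$$

Using (5), we find

$$(1+\eta)\xi_1=(f_1)_+-\frac{(f_2)_-}{1+3\eta},\qquad(1+\eta)\xi_2=(f_2)_+-\frac{(f_1)_-}{1+3\eta}.$$

We have $f_1+f_2=\ell+3\eta q-2\lambda\eta>0$. Hence $\xi_j\ge0$ and $m_j\xi_j=0$ for $j=1,2$. Furthermore $0\le m_j\le12U+3\lambda\eta$, which is at most $2\lambda$ if $\lambda>0$. This verifies optimality in the first two coordinates.

Applying $P$ to the defining equation gives $(1+\eta)\pi=z+P(\lambda\mathbf 1-m-3qe_1)$, so $\|\pi\|\le CW$. The formula for $\xi_1$ gives $|\xi_1-\ell+\Delta(q)|\le C\eta W$. By (7), $\xi$ satisfies (9), with a constant independent of $c_0$.

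For small $c_0$ it follows that $\xi_3>0$, and that $\xi_4>0$ if $\lambda>0$. If $\lambda=0$, then $\xi_4=\pi_4=0$. So optimality holds in the last two coordinates as well. □

### 3.2 Coupling the cells

Given a matrix $M$ and a vector $\zeta$, write $\zeta_\eta$ and $F_\zeta(\eta)$ for the minimizer and the minimum of $\frac12\|Mx-M\zeta\|^2+\eta\psi_\lambda(x)$.

**Theorem 3.1.** *There is $c_1\in(0,1/12]$ with the following property. Let $N\in\mathbb N$ and $\tau>0$ satisfy $N\tau W\le c_1U$, and put*

$$E(\eta)=\begin{cases}U\sqrt N\min\{1,\eta\},&\lambda=0,\\ \min\{U,\lambda\eta\},&\lambda>0.\end{cases}$$

*Then there are a matrix $M$ with $\|M\|\le2$ and nonnegative vectors $u,v\in\mathbb R^{16N}$ such that:*

*(a) $F_u(\eta)=F_v(\eta)$ for all $\eta>0$.*

*(b) For all $\eta>0$,*

$$\|u_\eta-u\|\le C\Big(\frac U{\sqrt N}\min\{1,\eta/\tau\}+E(\eta)\Big),\qquad\|v_\eta-v\|\le C\big(U\min\{1,\eta/\tau\}+E(\eta)\big).$$

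*(c) $\|v_\eta-v\|\ge U$ for all $\eta\ge2\tau$.*

*(d) $\|u\|,\|v\|\le CU\sqrt N$ if $\lambda=0$, and $\|u\|_{\ell^1},\|v\|_{\ell^1}\le CU$ if $\lambda>0$.*

*Proof.* Put $h=U/N$, so that $\tau W\le c_1h$. We form two arrays of $2N$ cells. The first has the windows

$$[a_i,b_i]=[U+(i-1)h,\ U+(i+1)h],\qquad1\le i\le N,$$

followed by $N$ further copies of $[a_N,b_N]$. The second is obtained by shifting the first $N$ right endpoints cyclically. Its windows are

$$[a_1,b_N],\ [a_2,b_1],\ \dots,\ [a_N,b_{N-1}],$$

followed by the same $N$ copies. Its first window has length $U+h$. Every other window in either array has length $h$ or $2h$. In each array the lengths sum to $4U$.

For either array, with cells indexed by superscripts, define

$$A(\xi^1,\dots,\xi^{2N})=\Big(P^1\xi^1,\dots,P^{2N}\xi^{2N},\ \sqrt\tau\sum_i\xi^i_1\Big),\qquad x^\pm=(\xi^{i,\pm})_i.$$

Then $\|A\|^2\le1+2N\tau\le4$ and

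$$Ax^-=((z^i)_i,0),\qquad Ax^+=((z^i)_i,4U\sqrt\tau).$$

Let $x_\eta^\pm$ and $F^\pm$ be the minimizers and value functions for these data. Marking the second array by a tilde, we set

$$M=A\oplus\tilde A,\qquad u=(x^+,\tilde x^-),\qquad v=(x^-,\tilde x^+).$$

Part (d) follows from $\|\xi^\pm\|\le C\|z\|$, since $\|z\|\le2\ell$ when $\lambda>0$. For (a) it suffices to show that $F^+-F^-$ is the same for both arrays.

Fix $\eta$ and put $Q(q)=\sum_i\xi_1^i(\eta,q)$. By the optimality conditions, $(\xi^i(\eta,q))_i$ is the minimizer for the data $((z^i)_i,T\sqrt\tau)$ whenever

$$3\eta q=\tau(T-Q(q)).\tag{10}$$

*The data $Ax^-$.* Here $T=0$, and $q=0$ solves (10) by Lemma 3.1. Summing the squares of the estimates in that lemma gives, for both arrays,

$$\|x_\eta^--x^-\|\le C\big(UN^{-1/2}\min\{1,\eta/\tau\}+E(\eta)\big).\tag{11}$$

Indeed, for $\lambda=0$ each cell has error at most $CU\min\{1,\eta\}$. For $\lambda>0$ each short cell has error at most $C\min\{\eta W,h\}\le Ch\min\{1,\eta/\tau\}$, and the long cell has error at most $CE(\eta)$.

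*The data $Ax^+$, with $\eta\ge2\tau$.* Here $T=4U$. Put $q=4U\tau/(3\eta)$. Then

$$(1+3\eta)q\le\tfrac23U+4\tau U\le U.$$

So Lemma 3.1 applies to every cell, $Q(q)=0$, and (10) holds. Consequently, in both arrays,

$$x_\eta^+=x_\eta^-,\qquad F^+(\eta)-F^-(\eta)=8\tau U^2.$$

This proves (a) in this range. Part (b) follows from (11), because $\|x^+-x^-\|\le CUN^{-1/2}$ in the first array and $\|\tilde x^+-\tilde x^-\|\le CU$ in the second. The first coordinate of the long cell equals $0$ in $v_\eta$ and $U+h$ in $v$, which proves (c).

*The data $Ax^+$, with $\eta<2\tau$.* If $c_1\le c_0/2$, Lemma 3.2 applies to every cell. By (8), the two arrays have the same continuous function $Q$ on $[0,4U]$.

We have $Q(0)=0$, and (9) gives $\tau|4U-Q(4U)|\le CN\tau\eta W\le Cc_1\eta U$. For small $c_1$, equation (10) therefore has a root $q\in(0,4U)$ common to both arrays. The minimum of (6) has derivative $-3\eta\xi_1(\eta,q)$ with respect to $q$. Hence

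$$F^+(\eta)-F^-(\eta)=-3\eta\int_0^qQ(s)\,ds+3\eta qQ(q)+\frac\tau2(4U-Q(q))^2.$$

The right-hand side is the same for both arrays. This completes the proof of (a).

By (9) and (10),

$$\sum_i\Delta^i(q)\le4U-Q(q)+CN\eta W\le CU\eta/\tau.$$

Thus $\|\tilde x_\eta^+-\tilde x^+\|\le CU\eta/\tau$. In the first array all windows have equal length, so each of the last $N$ cells attains $\max_i\Delta^i(q)$. This maximum is therefore at most $Ch\eta/\tau$. Since also $\eta W\le h\eta/\tau$, estimate (9) gives $\|x_\eta^+-x^+\|\le CUN^{-1/2}\eta/\tau$. Together with (11), this completes the proof of (b). □

## 4 Lower bounds

We consider three penalties on $X=\ell^2$.

| Case | $g(x)$ | $\beta(\mu)$ | Indices |
|---|---|---|---|
| (N) | indicator function of $\{x\ge0\}$ | $\mu$ | $I\subset(0,1]$ |
| (W) | $\sum_j\lambda_j\lvert x_j\rvert$, with the bounded positive weights chosen below | $2\mu-1$ | $I\subset(0,1]$ |
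| (E) | $\sum_j\lvert x_j\rvert$ | $4\mu-2$ | $I\subset(0,1)$ |

### 4.1 Necessity of the rate condition

**Theorem 4.1.** *In each of the three cases there is a compact operator $K:\ell^2\to\ell^2$ such that every $\kappa:I\to(0,1)$ attained by a value function rule satisfies (2). The operator and the weights do not depend on $I$, $\kappa$ or the rule. In case (N), the operator is injective.*

*Proof.* We combine Theorem 3.1 with a gliding hump argument.

*Step 1: the operator.* Consider the integer triples $(k,i,j)$ with $k\ge1$, $0\le i\le2k$ and $0\le j\le k$. Put

$$\tau=2^{-k},\qquad U=2^{-i},\qquad N=2^j.$$

Let $\lambda=0$, $\lambda=100U$ and $\lambda=1$ in cases (N), (W) and (E), respectively. To each triple satisfying the hypotheses of Theorem 3.1, associate the block

$$(x,t)\mapsto k^{-1}(Mx,\ \varepsilon x,\ Bt),\qquad Bt=\frac1{\sqrt2}\big(t_1+t_2,\ \sqrt\tau\,(t_1-t_2)\big),$$

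on $\mathbb R^{16N}\times\mathbb R^2$, with penalty $\psi_\lambda$. Here $\varepsilon=2^{-k^2}$ in case (N), and $\varepsilon=0$ otherwise.

Let $K$ be the direct sum of these blocks, with one zero row appended. For each $k$ there are finitely many blocks, each of norm at most $3/k$. So $K$ is compact, and it is injective in case (N). The Tikhonov functional and its value function split into sums over the blocks.

*Step 2: the exponents.* Suppose that a rule attains $\kappa$ and that (2) fails for a pair $\nu\le\mu$. If $\kappa(\mu)<\kappa(\nu)$, then (2) also fails for the pair $(\nu,\nu)$. We may therefore assume that $\kappa(\mu)\ge\kappa(\nu)$. Choose $\theta<2$ and $p$ with

$$\theta>\max\{\nu,\beta(\mu)/2\},\qquad\frac\theta{\kappa(\nu)}<p<\frac1{2(1-\kappa(\mu))}.$$

In case (E) we can and do take $\theta<1$.

Next choose $\alpha>0$ with $\theta+\alpha/2>\mu$, subject to

$$\alpha<\mu\ \text{ in (N)},\qquad\alpha<1\ \text{ in (W)},\qquad\alpha<1-\theta\ \text{ in (E)}.$$

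In each case this is possible because $\theta>\beta(\mu)/2$. For large $k$, the triple $(k,\lfloor\theta k\rfloor,\lfloor\alpha k\rfloor)$ defines a block, which we call block $k$. On it $U\asymp\tau^\theta$ and $N\asymp\tau^{-\alpha}$.

Put $\delta_k=\tau^p$ and $r=\min\{U/2,\ \delta_k/(4\sqrt\tau)\}$. The choice of $p$ and the inequality $\kappa(\mu)\ge\kappa(\nu)$ give

$$U/\delta_k^{\kappa(\nu)}\to\infty,\qquad r/\delta_k^{\kappa(\mu)}\to\infty\qquad(k\to\infty).\tag{12}$$

*Step 3: exact data in block $k$.* The exact solution in this block will be $(\zeta,t^\dagger)$, with $\zeta\in\{u,v\}$ and $t^\dagger=(U,U)$. The factor $k^{-1}$ turns the parameter $\eta$ into $s=k^2\eta$.

The rows $\varepsilon x$ add $\frac12\varepsilon^2\|x-\zeta\|^2$ to the functional of Theorem 3.1. This cannot increase the distance of its minimizer from $\zeta$. Both $t$-coordinates of the minimizer equal $(U-\lambda s)_+/(1+s)$, so their error is at most $CE(s)$.

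Now apply Theorem 3.1(b) and the inequality $\min\{1,t\}\le t^\sigma$ for $0<\sigma\le1$. The error in the block is at most

$$Ck^2\big(UN^{-1/2}\tau^{-\sigma}+E_\sigma\big)\eta^\sigma\ \text{ if }\zeta=u,\qquad Ck^2\big(U\tau^{-\sigma}+E_\sigma\big)\eta^\sigma\ \text{ if }\zeta=v.\tag{13}$$

Here $E_\sigma$ equals $U\sqrt N$, $U$ and $U^{1-\sigma}$ in cases (N), (W) and (E), respectively.

By Step 2, both coefficients in (13) decay exponentially in $k$ when $\sigma=\nu$. The first also does so when $\sigma=\mu$. By Theorem 3.1(d), the norms and penalties of $(u,t^\dagger)$ and $(v,t^\dagger)$ decay exponentially as well.

*Step 4: noisy data in block $k$.* Consider the two data vectors

$$y_\zeta=k^{-1}\big(M\zeta,\ 0,\ B(U+r,U-r)\big),\qquad\zeta\in\{u,v\}.$$

The $x$-part of the minimizer is $\zeta_{s+\varepsilon^2}$, and it contributes $k^{-2}F_\zeta(s+\varepsilon^2)$ to the value function. Here we use that $\varepsilon=0$ unless $\lambda=0$. By Theorem 3.1(a), $y_u$ and $y_v$ have the same value function.

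If $s>2\tau$, the minimizer for $y_v$ has distance at least $U$ from $(v,t^\dagger)$, by Theorem 3.1(c).

If $s\le2\tau$, the $t$-coordinates of the minimizer are

$$\frac{U-\lambda s}{1+s}\pm\frac{\tau r}{\tau+s}.$$

Indeed, these numbers are positive, since $sW\le U/6$ and $r\le U/2$, and they satisfy the optimality conditions. So the minimizer for $y_u$ has distance at least $r/3$ from $(u,t^\dagger)$.

*Step 5: one exact solution.* Let $R_k$ be the larger of the norms of $(u,t^\dagger)$ and $(v,t^\dagger)$ in block $k$. Choose large $k_1<k_2<\dots$, increasing so quickly that

$$2^{-k_l^2}R_{k_l}+\|K\|\sum_{m>l}R_{k_m}\le\delta_{k_l}/2\quad\text{for all }l.\tag{14}$$

We define $x^\dagger$ inductively on the blocks $k_l$, and set it to zero elsewhere. At stage $l$, consider the data consisting of:

- the exact data already fixed on blocks $k_1,\dots,k_{l-1}$;
- $y_u$ or $y_v$ on block $k_l$;
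- $\delta_{k_l}/2$ in the appended row, and zero everywhere else.

Both alternatives have the same value function. At noise level $\delta_{k_l}$ the rule therefore returns the same parameter $\eta_l^*$ for both. Choose $\zeta=u$ if $k_l^2\eta_l^*\le2\tau$, and $\zeta=v$ otherwise. Set $x^\dagger=(\zeta,t^\dagger)$ on block $k_l$, and let $y^l$ be the corresponding alternative.

The noise $y^l-Kx^\dagger$ has three orthogonal parts. One lies in the appended row, one lies in the rows $B$ of block $k_l$, and the remainder is bounded by (14). Each has norm at most $\delta_{k_l}/2$. Thus $\|y^l-Kx^\dagger\|\le\delta_{k_l}$.

By Step 3, $x^\dagger\in\mathcal S_\nu$. If $v$ is chosen infinitely often, Step 4 and (12) show that the error is not $O(\delta^{\kappa(\nu)})$. If $v$ is chosen only finitely often, then (13) with $\sigma=\mu$ gives $x^\dagger\in\mathcal S_\mu$. In that case Step 4 and (12) show that the error is not $O(\delta^{\kappa(\mu)})$. Both alternatives contradict the assumption on the rule. □

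**Remark 4.1.** In this proof, the component of the noise orthogonal to the range of $K$ has norm at least $\delta/2$. The lower bound therefore persists under the noise restriction used in [9] to obtain convergence of the Hanke–Raus rule. It applies in particular to the criterion of [8], with any choice of $\gamma$ computed from $F$ and $\delta$.

### 4.2 Nonnegativity constraint

**Corollary 4.1.** *Let $K$ be the compact injective operator of case (N).*

*(a) Some value function rule attains $\kappa$ if and only if (2) holds with $\beta(\mu)=\mu$.*

*(b) Some value function rule is order optimal at two given indices $\nu<\mu$ if and only if $\nu\le\mu/(2\mu+2)$.*

*(c) Let $\kappa_0,\kappa_1\in(0,1)$. Suppose that a value function rule has worst-case error $O(\delta^{\kappa_0})$ for every $x^\dagger$ satisfying (3), and $O(\delta^{\kappa_1})$ for every $x^\dagger\in\mathcal S_1$. Then $\kappa_0+\kappa_1\le1$.*

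*Proof.* Part (a) combines Theorems 2.1 and 4.1. For $\kappa=\kappa^*$ on $\{\nu,\mu\}$, condition (2) reduces to $2\nu/(2\nu+1)\le\mu/(2\mu+1)$. This gives (b).

For (c), suppose that $\kappa_0+\kappa_1>1$, and run the proof of Theorem 4.1 with $\nu=1/2$ and $\mu=1$. If $\kappa_1<\kappa_0$, then $\kappa_0>1/2$. Since $\mathcal S_1$ consists of solutions satisfying (3), as the argument below also shows, we may then replace $\kappa_1$ by $\kappa_0$. So Step 2 applies with the pair $(1/2,1)$, and it suffices to check that the constructed $x^\dagger$ satisfies (3).

In general, if $x_\eta\to x^\dagger$ and the vectors $w_\eta=K(x^\dagger-x_\eta)/\eta$ are bounded, then any weak cluster point $w$ as $\eta\to0$ satisfies (3). This follows from $K^*w_\eta\in\partial\psi(x_\eta)$ and the closedness of the subdifferential.

In block $k$ we have $\|u_\eta-u\|\le C_k\eta$, with $C_k$ decaying exponentially. By (1) and Theorem 3.1(a),

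$$\|M(v_\eta-v)\|=\|M(u_\eta-u)\|\le2C_k\eta.$$

Thus both $u$ and $v$ have source elements for $M$ of norm at most $2C_k$. Likewise $t^\dagger$ has a source element for $B$ of norm at most $CU$. After multiplication by $k$ these elements remain square summable, and their direct sum satisfies (3). □

The Lepskiĭ principle achieves $(\kappa_0,\kappa_1)=(1/2,2/3)$. For this operator, a value function rule with $\kappa_0=1/2$ must have $\kappa_1\le1/2$, and one with $\kappa_1=2/3$ must have $\kappa_0\le1/3$. So no rule based on $F$ extends the Raus–Gfrerer improvement to these classes.

### 4.3 Elastic net

**Corollary 4.2.** *(a) For the operator and weights of case (W), some value function rule attains $\kappa$ if and only if (2) holds with $\beta(\mu)=2\mu-1$. Order optimality at two indices $\nu<\mu$ is possible if and only if $\mu\ge2\nu+1/2$. No value function rule is order optimal at three indices.*

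*(b) For the operator of case (E) and $I\subset(0,1/2]$, every $\kappa$ attained by a value function rule is also attained by an a priori rule $\eta=\delta^p$.*

*Proof.* The first assertion of (a) combines Theorems 2.1 and 4.1. For two indices and $\kappa=\kappa^*$, the condition becomes $2\nu/(2\nu+1)\le(2\mu-1)/(2\mu+1)$, that is, $\mu\ge2\nu+1/2$. With three indices, the middle one would exceed $1/2$ and the largest would exceed $1$.

In (b), Theorem 4.1 gives $\kappa(\nu)\le2\nu(1-\kappa(\mu))$ for $\nu\le\mu$. In particular $\kappa\le\kappa^*$. The same inequality then holds for $\mu<\nu$, since

$$\kappa(\nu)\le\frac{2\nu}{2\nu+1}\le\frac{2\nu}{2\mu+1}\le2\nu(1-\kappa(\mu)).$$

Take $p=2(1-\sup_I\kappa)$. By Lemma 2.1, the error on $\mathcal S_\nu$ is $O(\delta^{p\nu}+\delta^{1-p/2})=O(\delta^{\kappa(\nu)})$. □

## 5 Conclusions

For quadratic regularization, the value function determines the distances between all regularized solutions. A nonnegativity constraint or an $\ell^1$ term destroys this property, and the loss affects the convergence exponents. Condition (2) describes the loss exactly, both for convex constraints and for general strongly convex penalties. A rule that is to be order optimal on every $\mathcal S_\nu$ for every operator must use more of the data than $F$.

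The lower bounds concern norm errors, worst-case noise and specially constructed operators. They make no claim about Bregman errors or random noise, and the operators for the elastic net are not injective. For the unweighted elastic net the characterization is complete for indices up to $1/2$. Above that, a gap remains between the sufficient function $\beta(\mu)=2\mu-1$ and the necessary function $\beta(\mu)=4\mu-2$.

## References

[1] A. B. Bakushinskiĭ, *Remarks on the choice of regularization parameter from quasioptimality and relation tests*, USSR Comput. Math. Math. Phys., 24 (1984), pp. 181–182.

[2] M. Burger and S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems, 20 (2004), pp. 1411–1421.

[3] D.-H. Chen, B. Hofmann, and J. Zou, *Elastic-net regularization versus $\ell^1$-regularization for linear inverse problems with quasi-sparse solutions*, arXiv:1604.03364.

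[4] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[5] H. Gfrerer, *An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates*, Math. Comp., 49 (1987), pp. 507–522.

[6] M. Hanke, *Limitations of the L-curve method in ill-posed problems*, BIT, 36 (1996), pp. 287–301.

[7] B. Hofmann, S. Kindermann, and P. Mathé, *Penalty-based smoothness conditions in convex variational regularization*, J. Inverse Ill-Posed Probl., 27 (2019), pp. 283–300.

[8] K. Ito, B. Jin, and T. Takeuchi, *A regularization parameter for nonsmooth Tikhonov regularization*, preprint UTMS 2010–3, University of Tokyo, 2010.

[9] B. Jin and D. A. Lorenz, *Heuristic parameter-choice rules for convex variational regularization based on error estimates*, arXiv:1001.5346.

[10] Q. Jin, *On saturation of the discrepancy principle for nonlinear Tikhonov regularization in Hilbert spaces*, arXiv:2405.08269.

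[11] O. V. Lepskiĭ, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 35 (1990), pp. 454–466.

[12] P. Mathé and S. V. Pereverzev, *Geometry of linear ill-posed problems in variable Hilbert scales*, Inverse Problems, 19 (2003), pp. 789–803.

[13] P. Miller, *Variational regularization theory based on image space approximation rates*, arXiv:2009.00490.

[14] T. Regińska, *A regularization parameter in discrete ill-posed problems*, SIAM J. Sci. Comput., 17 (1996), pp. 740–749.

[15] C. R. Vogel, *Non-convergence of the L-curve regularization parameter selection method*, Inverse Problems, 12 (1996), pp. 535–547.
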